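# Consistency and phase transitions of regularized spectral clustering with a vanishing Gaussian bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized spectral clustering uses one kernel both to weight a graph and to penalize the clustering function. Cao and Chen proved its consistency for a fixed kernel, and left open the Gaussian kernel with a bandwidth $h$ depending on the sample size $n$. We treat the case $h\to0$ for positive $C^1$ densities $p$ in dimension $d\ge2$. On a closed manifold, the algorithm with regularization parameter $\gamma\ge0$ is consistent if and only if $nh^d\to\infty$ and $\gamma=o(h^{2d+2})$. No logarithmic factor is needed, even for $\gamma=0$. On $\mathbb R^d$, with $h=n^{-a}$ and $\gamma=n^{-b}$, it is consistent for all densities satisfying a growth condition on $\nabla\log p$ if and only if $(2d+2)a<b<2+2a$. When $nh^d/\log n\to\infty$ we also identify the limits under stronger regularization. At the scale $\gamma\asymp h^{2d+2}$ the limit is a Schrödinger operator with potential proportional to $p^{-2}$. Above this scale the target functions collapse onto the highest modes of $p$.

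*Keywords:* Regularized spectral clustering; Graph Laplacian; Gaussian kernel; Schrödinger operator; Consistency

## 1. Introduction

Spectral clustering divides a sample into groups by means of the first eigenvectors of a graph Laplacian. For a fixed similarity function, its consistency was established by von Luxburg et al. [17]. The limit partition then depends on the similarity function. To obtain a partition determined by the distribution alone, one lets the bandwidth $h$ tend to zero. For a density $p$, the normalized graph Laplacian then approximates the operator $-p^{-2}\operatorname{div}(p^2\nabla\,\cdot\,)$. García Trillos and Slepčev [13] proved consistency in this regime, and error estimates are given in [5,9,10,11,12]. These results concern bounded data spaces, and in dimension $d$ they require $nh^d$ to be at least of order $\log n$.

The regularized algorithm of Belkin et al. [3] adds a penalty $\gamma\|f\|_K^2$ from a reproducing kernel Hilbert space (RKHS). Its output is a function on the whole space, so it also classifies new points. Cao and Chen [6] analysed the normalized version in which one kernel $K$ defines both the graph and the penalty. For fixed $K$ they proved consistency with a learning rate. They closed by proposing the Gaussian kernel with a sample-dependent bandwidth for further study.

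We take up this problem for $d\ge2$. The data lie on a closed manifold or in $\mathbb R^d$ and have a positive $C^1$ density. On $\mathbb R^d$ we assume that $h$ decays at least like a power of $n$, and we impose a growth condition on $\nabla\log p$ which Gaussian and Student mixtures satisfy. There are four regimes.

* If $\gamma=O(h^2/n^2)$, outliers make the algorithm inconsistent for some Gaussian densities on $\mathbb R^d$.
* If $(h\log n/n)^2\le\gamma=o(h^{2d+2})$, it is consistent. On a closed manifold the lower bound is unnecessary, and the exact conditions are $nh^d\to\infty$ and $\gamma=o(h^{2d+2})$.
* If $\gamma/h^{2d+2}$ has a finite positive limit and $nh^d/\log n\to\infty$, it converges to the eigenfunctions of a Schrödinger operator restricted to functions of mean zero.
* If $\gamma/h^{2d+2}\to\infty$ and $nh^d/\log n\to\infty$, every target function concentrates where $p$ is largest.

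The reason is that the penalty does not act mainly as a measure of smoothness. Since the graph and the RKHS share their kernel, the penalty dominates a potential energy which is large where the sample is sparse (Lemma 4.2). A weak potential removes outliers, and a strong one moves the clusters. This differs from estimators with a fixed RKHS, such as that of Pillaud-Vivien and Bach [15]. The removal of outliers resembles the effect of degree regularization in network models [14]. The collapse is related to the localization of kernel eigenfunctions studied by Shi et al. [16].

The main technical task is a lower bound, with the sharp constant, for the graph energy when the degrees diverge arbitrarily slowly. The sample then has holes much wider than $h$. Three earlier works on sparse graphs are close to ours. Caroccia et al. [8] prove variational convergence under $nh^d\to\infty$, which does not by itself exclude spurious eigenvalues. Armstrong and Venkatraman [1] treat the spectrum of the large cluster of a Poisson geometric graph. Caputo and Faggionato [7] show that weights $\exp(-|x-y|^\alpha)$ on a Poisson process give diffusive mixing if $\alpha<d$, or if $\alpha=d$ and the intensity is high. We use their mechanism, that long edges bridge the holes, together with the smoothing method of Burago et al. [4]. A second averaging at a larger scale recovers the sharp constant. To our knowledge, the resulting condition $nh^d\to\infty$ is new even for unregularized Gaussian spectral clustering.

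Section 2 describes the algorithm. Section 3 introduces the limit operators and states the main results. The lower bound for the empirical objective is proved in Section 4, and the main results are deduced in Section 5.

## 2. Regularized spectral clustering

Let $d\ge2$. The data space $X$ is either $\mathbb R^d$ or a compact connected smooth $d$-dimensional submanifold of a Euclidean space, without boundary. We write $dx$ for its volume measure and $B(x,s)=\{y\in X:|x-y|\le s\}$. The sample $\mathbf x=\{x_i\}_{i=1}^n$ is drawn independently from $d\rho=p\,dx$, and $\rho_n$ is its empirical measure.

### 2.1. The algorithm

Let $K(x,y)=\exp(-|x-y|^2/2h^2)$ and $K_x=K(x,\cdot)$, and let $\mathcal H_K$ be the RKHS of $K$ on the ambient space. Put $\mathbf K=(K(x_i,x_j))$ and $L_n=D-\mathbf K$, where $D$ is diagonal with $D_{ii}=\sum_{j=1}^nK(x_i,x_j)$. With $\hat f=(f(x_i))_{i=1}^n$, the algorithm of [6] solves

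$$\min_{f\in\mathcal H_K}\ \frac1{n^2}\hat f^TL_n\hat f+\gamma\|f\|_K^2\quad\text{subject to}\quad\frac1{n^2}\hat f^TD\hat f=1,\quad\hat f^TD\mathbf 1=0.\tag{2.1}$$

The sign of the minimizer gives two clusters. For $\gamma=0$ this is ordinary normalized spectral clustering. Throughout, $h=h_n$ and $\gamma=\gamma_n\ge0$ are deterministic.

### 2.2. Rescaling

Define

$$c_h=(2\pi)^{d/2}h^d,\qquad\varphi_h=K/c_h,\qquad\nu=nc_h,\qquad\tau_n=\frac{2\gamma}{(2\pi)^dh^{2d+2}}.$$

Note that $\tau_n\nu^2=2\gamma n^2/h^2$. Let $p_{\mathbf x}=\frac1n\sum_i\varphi_h(x_i,\cdot)$, so that $D_{ii}=\nu p_{\mathbf x}(x_i)$, and let $d\mu_{\mathbf x}=p_{\mathbf x}\,d\rho_n$. We write $\|\cdot\|_\sigma$ for the norm of $L^2(\sigma)$. Set

$$\mathcal E_{\mathbf x}(f)=\frac1{n^2h^2}\sum_{i,j}\varphi_h(x_i,x_j)\big(f(x_i)-f(x_j)\big)^2,\qquad\mathcal N(f)=c_h\|f\|_K^2,\qquad\mathcal E_{\mathbf x,\gamma}=\mathcal E_{\mathbf x}+\tau_n\mathcal N.$$

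The objective in (2.1) equals $\frac12c_hh^2\mathcal E_{\mathbf x,\gamma}(f)$.

The $j$th *target function* $f_{\mathbf x,j}$ minimizes $\mathcal E_{\mathbf x,\gamma}$ among the functions with $\|f\|_{\mu_{\mathbf x}}=1$ that are orthogonal in $L^2(\mu_{\mathbf x})$ to $1,f_{\mathbf x,1},\dots,f_{\mathbf x,j-1}$. Its objective value is $\lambda_{\mathbf x,j}$. Thus $c_h^{-1/2}f_{\mathbf x,1}$ solves (2.1).

Projection onto $\operatorname{span}\{K_{x_i}\}$ preserves $\hat f$ and does not increase $\|f\|_K$, so we take the minimizers in this span. They solve a symmetric matrix eigenvalue problem. In particular they are orthogonal for the form $\mathcal E_{\mathbf x,\gamma}$, and the $\lambda_{\mathbf x,j}$ obey the min–max principle.

## 3. The limit operators and main results

The following is assumed in the rest of the paper.

**General assumption.** The density $p$ is positive and $C^1$, and $h\to0$. If $X=\mathbb R^d$, then in addition $h\le n^{-a}$ for some $a>0$, and

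$$|\nabla\log p|\le L(1+|\log p|)^\beta\quad\text{for some }L>0\text{ and }0\le\beta<1.\tag{3.1}$$

By (3.1), if $p(x)\ge\varepsilon$ then $p\ge\varepsilon/2$ on a ball about $x$ whose radius does not depend on $x$. Hence $p$ vanishes at infinity, and it is bounded and uniformly continuous. Write $p_0=\max p$.

Let $d\mu=p^2dx$. For $\tau\ge0$, the *limit objective* is

$$\mathcal E_\tau(f)=\int|\nabla f|^2p^2\,dx+\tau\int f^2\,dx.$$

Consider this form on $\mathcal C=\{f\in C_c^\infty(X):\int f\,d\mu=0\}$. Its closure defines a self-adjoint operator $H_\tau$ on the mean-zero subspace of $L^2(\mu)$. This is the compression to that subspace of

$$f\mapsto-p^{-2}\operatorname{div}(p^2\nabla f)+\tau p^{-2}f.$$

The operator $H_0$ is the usual limit of normalized spectral clustering. The min–max values of $H_\tau$ are

$$\lambda_j(\tau)=\inf_{W\subset\mathcal C,\ \dim W=j}\ \max_{f\in W,\ \|f\|_\mu=1}\mathcal E_\tau(f).$$

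If $\lambda_k(\tau)<\lambda_{k+1}(\tau)$, the first $k$ of them are eigenvalues. We then denote corresponding orthonormal eigenfunctions by $f^*=(f_1^*,\dots,f_k^*)^T$.

**Proposition 3.1.** *We have $\lambda_j(\tau)\ge\lambda_j(0)+\tau p_0^{-2}$. If $\tau>0$ or $X$ is compact, $H_\tau$ has discrete spectrum. If $\tau>0$ and $p$ is not constant, $H_\tau$ and $H_0$ have no common eigenfunction.*

**Proof.** The first claim follows from $p\le p_0$. The second follows from Rellich's theorem and, on $\mathbb R^d$, the bound $\int_{\{p\le\varepsilon\}}f^2d\mu\le\varepsilon^2\mathcal E_\tau(f)/\tau$.

A common eigenfunction $f$ is continuous by elliptic regularity. Subtracting its two equations gives $(\tau p^{-2}-c_1)f=c_2$ for some constants $c_1,c_2$. As $f$ has mean zero, it vanishes somewhere, so $c_2=0$. By unique continuation [2], a nonzero solution of $\Delta f+2\nabla\log p\cdot\nabla f+\lambda f=0$ cannot vanish on a nonempty open set. Hence $p$ is constant. □

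**Definition 3.2.** The algorithm *converges to $H_\tau$* if the following limits hold in probability.

(a) $\lambda_{\mathbf x,j}\to\lambda_j(\tau)$ for every $j$.

(b) Whenever $\lambda_k(\tau)<\lambda_{k+1}(\tau)$, there are random orthogonal $k\times k$ matrices $O_n$ such that, for every compact $A\subset X$ and every $j\le k$,

$$\int_A\big|f_{\mathbf x,j}-(O_nf^*)_j\big|^2d\rho_n\to0.$$

The algorithm is *consistent* if it converges to $H_0$.

**Theorem 3.3.** *Suppose that $\tau_n\to\tau\in[0,\infty)$, and that either*

(i) *$X$ is compact and $nh^d\to\infty$, or*

(ii) *$X=\mathbb R^d$ and $\gamma\ge(h\log n/n)^2$ for large $n$.*

*Then the algorithm converges to $H_\tau$. If $\gamma\ge h^2/n^2$, which is automatic in case (ii), the convergence in (b) also holds out of sample: for every $\varepsilon>0$,*

$$\rho\big\{x:|f_{\mathbf x,j}(x)-(O_nf^*)_j(x)|>\varepsilon\big\}\to0\quad\text{in probability}.\tag{3.2}$$

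For $k=1$, (3.2) shows that the two clusters agree asymptotically with those of $f_1^*$ on $\{f_1^*\ne0\}$, up to exchanging their labels. The next two theorems describe when the algorithm is consistent.

**Theorem 3.4.** *Let $X$ be compact. For each density $p$, the algorithm is consistent if and only if*

$$nh^d\to\infty\quad\text{and}\quad\gamma=o(h^{2d+2}).$$

**Theorem 3.5.** *Let $X=\mathbb R^d$.*

(i) *If $(h\log n/n)^2\le\gamma=o(h^{2d+2})$, the algorithm is consistent for every density satisfying (3.1).*

(ii) *If it is consistent for every Gaussian distribution $N(0,\sigma^2I)$, then $\gamma n^2/h^2\to\infty$ and $\gamma=o(h^{2d+2})$.*

*In particular, for $h=n^{-a}$ with $a>0$ and $\gamma=n^{-b}$, it is consistent for every density satisfying (3.1) if and only if $(2d+2)a<b<2+2a$.*

The last theorem concerns strong regularization.

**Theorem 3.6.** *Suppose that $\tau_n\to\infty$ and $nh^d/\log n\to\infty$.*

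(i) *For every $j$ and every $\varepsilon>0$, in probability,*

$$\lambda_{\mathbf x,j}/\tau_n\to p_0^{-2},\qquad\int_{\{p\le p_0-\varepsilon\}}f_{\mathbf x,j}^2\,d\mu_{\mathbf x}\to0.$$

(ii) *Let $X=\mathbb R^d$. Assume that $p$ has bounded continuous second derivatives and a unique maximizer $x_0$, with $\Gamma=-\nabla^2p(x_0)$ positive definite. Put*

$$\omega=\Big(\frac1{\tau_n}+\frac{h^2}{2p_0^2}\Big)^{1/4},\qquad V(y)=\frac{y^T\Gamma y}{p_0^3},\qquad\psi^\omega(x)=\frac1{p_0\omega^{d/2}}\,\psi\Big(\frac{x-x_0}\omega\Big),$$

*and assume $nh^d\omega^4/\log n\to\infty$. Let $E_1<E_2\le\cdots$ be the eigenvalues of $-\Delta+V$ on $L^2(\mathbb R^d)$, and let $\psi_0$ be its normalized Gaussian ground state. Then, in probability,*

$$\omega^{-2}\big(\lambda_{\mathbf x,j}/\tau_n-p_0^{-2}\big)\to E_j,\qquad\min_\pm\|f_{\mathbf x,1}\pm\psi_0^\omega\|_{\mu_{\mathbf x}}\to0.$$

In case (ii) the first target function is asymptotically a single bump at the mode, whatever the cluster structure of $p$. The choice $\gamma=n^{-\theta}$ with $\theta<1/2$, made in [6] for a fixed kernel, falls under Theorem 3.6(i) when combined with the common bandwidth $h=n^{-1/(d+4)}$.

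The critical regime has a use of its own. For Student densities all $\lambda_j(0)$ vanish, as test functions on large annuli show, so $H_0$ selects no partition. The operator $H_\tau$ with $\tau>0$ still has discrete spectrum. For constant $p$ on a manifold, on the other hand, a finite $\tau$ only shifts the eigenvalues.

## 4. A lower bound of $\mathcal E_{\mathbf x,\gamma}(f)$

We write *w.h.p.* for "with probability tending to one". Constants $c,C$ and the terms $o(1)$ do not depend on the function $f$. Put

$$\ell=\log(1/h),\qquad r=h^{3/4}.$$

Let $t=t_n$ be a bounded threshold with $\nu t\to\infty$. On $\mathbb R^d$ this implies $\ell\asymp\log n$ and $t\ge1/n$ for large $n$. By (3.1), or by compactness,

$$p(y)/p(x)\to1\quad\text{uniformly for }p(x)\ge t/2,\ |x-y|\le20r.\tag{4.1}$$

By a *partition at scale $s$* we mean the Voronoi partition of a maximal $s$-separated subset of $X$. For small $s$ its sets have diameter at most $2s$ and volume of order $s^d$. The sets of a partition at scale $r$ are called *blocks*. Let $U$ be the union of the blocks that meet $\{p\ge t\}$, and let $U_j$ be its $jr$-neighbourhood in $X$. By (4.1), $p\ge t/2$ on $U_9$ for large $n$.

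Under the assumptions of Theorem 3.3 we choose

$$t=\tfrac12\min p\quad\text{in case (i)},\qquad t=\sqrt{\tau_n}\,\ell^{-(1+\beta)/2}\quad\text{in case (ii)}.\tag{4.2}$$

In case (i), $U=X$. In case (ii), $\nu\sqrt{\tau_n}\ge\log n$. Since $\tau_n$ is bounded, $\nu\to\infty$, and so $\ell\le\log n$ for large $n$. It follows that $\nu t\to\infty$ and $t\to0$. In both cases $U$ eventually contains any given compact set.

**Theorem 4.1.** *Under the assumptions of Theorem 3.3, fix $\varepsilon>0$. W.h.p. there is a linear map $J:\mathcal H_K\to C_c^1(X)$ such that, for all $f\in\mathcal H_K$ and all $\psi$ with $\|\psi\|_{C^1}<\infty$,*

$$\mathcal E_\tau(Jf)\le(1+\varepsilon)\,\mathcal E_{\mathbf x,\gamma}(f),\tag{4.3}$$

$$\big|\,\|Jf-\psi\|_\mu-\|f-\psi\|_\sigma\big|\le\varepsilon\big(\|f\|_{\mu_{\mathbf x}}+\mathcal E_{\mathbf x,\gamma}(f)^{1/2}+\|\psi\|_{C^1}\big).\tag{4.4}$$

*Here $\sigma$ is either of the measures $\mu_{\mathbf x}$ and $p1_U\rho_n$.*

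The proof is completed in Section 4.4.

### 4.1. The regularization term

**Lemma 4.2.** *For every $f\in\mathcal H_K$,*

$$\mathcal N(f)\ge\int\frac{f^2}{p_{\mathbf x}^2}\,d\mu_{\mathbf x}+\frac{h^2}2\,\mathcal E_{\mathbf x}\Big(\frac f{p_{\mathbf x}}\Big).$$

**Proof.** Let $\alpha=D^{-1}\hat f$. Expanding $\|f-\sum_i\alpha_iK_{x_i}\|_K^2\ge0$ gives

$$\|f\|_K^2\ge2\alpha^T\hat f-\alpha^T\mathbf K\alpha=\alpha^TD\alpha+\alpha^TL_n\alpha.$$

Multiply by $c_h$ and use $\nu\alpha_i=f(x_i)/p_{\mathbf x}(x_i)$. □

This inequality controls the part of the sample where the graph is too sparse to be useful.

**Lemma 4.3.** *In case (ii) of Theorem 3.3, w.h.p. $p_{\mathbf x}(x_i)=o(\sqrt{\tau_n})$ uniformly over the sample points outside $U$. Consequently $\mu_{\mathbf x}(U^c)=o(1)$ and*

$$\int_{U^c}f^2d\mu_{\mathbf x}\le o(1)\,\tau_n\mathcal N(f).$$

**Proof.** Put $\Lambda=\nu\sqrt{\tau_n}\ge\log n$, and condition on $x_i\notin U$. By (4.1), $p\le2t$ on $B(x_i,r)$. Outside this ball, $K_{x_i}$ is smaller than every power of $h$. Thus $D_{ii}-1$ is a sum of independent variables in $[0,1]$, with total mean at most $3\nu t\le3\Lambda\ell^{-1/2}$. For fixed $\varepsilon>0$, Chernoff's inequality gives

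$$\mathbb P(D_{ii}-1\ge\varepsilon\Lambda\mid x_i)\le\big(3e/(\varepsilon\sqrt\ell)\big)^{\varepsilon\Lambda}=o(1/n).$$

A union bound proves the first claim. The others follow from it and Lemma 4.2. □

### 4.2. The holes in the sample

In this subsection and the next, $t$ is any bounded threshold with $\nu t\to\infty$. Fix a small $\delta>0$ and put $T=\delta^{-1/2}$. Constants may depend on $\delta$, while $o_\delta(1)$ denotes a quantity that tends to zero with $\delta$.

The sets of a partition at scale $\delta h$ are called *cells*. A cell $S$ is *good* if it contains at least $(1-\delta)n\rho(S)$ sample points, and *bad* otherwise. Put $R(x)=0$ if all cells meeting $B(x,Th)$ are good. Otherwise let $R(x)$ be the least integer $s\ge1$ such that $B(x,sh)$ meets a good cell.

**Lemma 4.4.** *Fix $M>0$. There are deterministic numbers $R_*\ge1$ with $R_*^2=o(\ell)$ such that the following hold w.h.p.*

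(a) *Each cell $S$ meeting $U_8$ contains at most $\ell n\rho(S)$ sample points, and $p_{\mathbf x}\le C\ell p$ on $U$.*

(b) *$R\le R_*$ on $U_5$.*

(c) *The function $w=\exp(MR^2)1_{\{R\ge1\}}$ has average $o(1)$ on the blocks meeting $U_1$, uniformly.*

(d) *$\rho_n(Q)=(1+o(1))\rho(Q)$ and $\mu_{\mathbf x}(Q)=(1+o(1))\mu(Q)$, uniformly over blocks $Q\subset U$.*

**Proof.** The second part of (a) follows from the first by summing $\varphi_h$ over cells and using (4.1).

Suppose first that $X$ is compact and $h\ge n^{-1/(2d)}$. Bernstein's inequality shows that all cell and block counts are $1+o(1)$ times their means, and that $\max_i|p_{\mathbf x}(x_i)-p(x_i)|\to0$. Then $R=0$, and all the assertions follow with $R_*=1$.

We may therefore assume $h\le n^{-a}$ for some $a>0$. Since $U_9$ has volume at most $2/t$, the number of cells involved is at most a power of $1/h$. Replace the sample by a Poisson process of intensity $np$. It suffices to obtain failure probability $O(1/n)$, because conditioning on having exactly $n$ points multiplies probabilities by at most $O(\sqrt n)$.

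The cell counts are now independent, with means at least $c\nu t\to\infty$. A count exceeds $\ell$ times its mean with probability at most $(e/\ell)^\ell$, which is smaller than every power of $h$. This proves (a).

A cell is bad with probability at most $\exp(-c\nu t)$. Hence, for $x\in U_6$ and integers $1\le s\le r/h$,

$$\mathbb P(R(x)\ge s)\le C\exp(-c\nu ts^d).\tag{4.5}$$

A union bound over cell centres gives (b), with $R_*=2+\lceil C(\ell/\nu t)^{1/d}\rceil$. As $d\ge2$ and $\nu t\to\infty$, we have $R_*^2=o(\ell)$.

For (c) and (d), cut a block into pieces $P$ by a partition at scale $\ell h$. Suppose that $Z_P\in[0,h^{d-o(1)}]$ depends only on the points within distance $\ell h$ of $P$. The pieces fall into a bounded number of classes, in each of which the $Z_P$ are independent. Hoeffding's inequality gives

$$\mathbb P\Big(\Big|\sum_P(Z_P-\mathbb EZ_P)\Big|>r^d/\ell\Big)\le C\exp\big(-h^{-d/4+o(1)}\big).\tag{4.6}$$

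Take $Z_P=\int_Pw1_{\{R\le R_*\}}dx$. The integrand is at most $h^{-o(1)}$. By (4.5), its expectation is at most

$$C\sum_{s\ge1}\exp(Ms^2-c\nu ts^d),$$

which tends to zero because $d\ge2$. Together with (b), this proves (c).

The first part of (d) is Chernoff's inequality, since $n\rho(Q)\ge ch^{-d/4}$. For the second, write

$$\mu_{\mathbf x}(Q)=\frac1{n^2}\sum_{x_i\in Q}\sum_j\varphi_h(x_i,x_j).$$

The diagonal contributes $\rho_n(Q)/\nu=o(\mu(Q))$. Pairs at distance more than $\ell h$ contribute less than every power of $h$, on the event that there are at most $2n$ points. The remaining sum has expectation $(1+o(1))\mu(Q)$ by (4.1).

Let $Z_P$ be the part of this sum with $x_i\in P$, divided by $\max_Qp^2$. On the event (a), $Z_P\le C\ell^{d+2}h^d$. Truncate $Z_P$ at this level. By the Cauchy–Schwarz inequality and the probability bound for (a), its mean changes by less than every power of $h$. Now (4.6) proves (d). □

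### 4.3. Extending a function from the sample

For a function $f$ on the sample, let $\bar f$ equal the sample mean of $f$ on each block $Q\subset U$, and let $\bar f=0$ outside $U$.

**Proposition 4.5.** *Fix $\varepsilon>0$. W.h.p. there is a linear map $f\mapsto u$, from functions on the sample to $C^1$ functions on a neighbourhood of $U$, such that*

$$\int_U|\nabla u|^2d\mu\le(1+\varepsilon)\mathcal E_{\mathbf x}(f),\tag{4.7}$$

$$\int_U(u-\bar f)^2d\mu+\int_U(f-\bar f)^2(p+p_{\mathbf x})\,d\rho_n\le h^{5/4}\mathcal E_{\mathbf x}(f).\tag{4.8}$$

**Proof.** We work on the event of Lemma 4.4, with $M=M(\delta)$ determined in Step 1.

*Step 1: filling the holes.* On a good cell, let $F$ be the mean of $f$ over its sample points. On a bad cell, give $F$ its value on a nearest good cell. Write $F_S$ for the value on $S$, and $G$ for the union of the good cells. Define

$$e(x)=\frac{1_G(x)}{h^2c_h}\int_{G\cap B(x,r)}\exp\Big(-\frac{(|x-y|+4\delta h)^2}{2h^2}\Big)\big(F(x)-F(y)\big)^2dy,$$

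$$\bar e(x)=\int_{B(x,r)}\varphi_h(x,y)e(y)\,dy.$$

For good cells $S,S'$, Jensen's inequality gives

$$(F_S-F_{S'})^2\rho(S)\rho(S')\le\frac1{(1-\delta)^2n^2}\sum_{x_i\in S,\ x_j\in S'}\big(f(x_i)-f(x_j)\big)^2.$$

Also $|x_i-x_j|\le|x-y|+4\delta h$ when $x,x_i\in S$ and $y,x_j\in S'$. Summing over pairs of cells and using (4.1), we get for large $n$

$$\int_{U_5}e\,d\mu\le(1+o_\delta(1))\mathcal E_{\mathbf x}(f),\qquad\int_{U_4}\bar e\,d\mu\le C\mathcal E_{\mathbf x}(f).\tag{4.9}$$

For $x\in U_4$ put

$$g(x)=h^{-2}\int_{B(x,Th)}\varphi_h(x,y)\big(F(y)-F(x)\big)^2dy.$$

If $R(x)=0$, then $g(x)\le\exp(4\delta T+8\delta^2)\,e(x)$. If $R(x)\ge1$, every value of $F$ on $B(x,Th)$ is its value on a good cell inside $B(x,CR(x)h)$. For two such cells,

$$h^{-2}(F_S-F_{S'})^2\le\exp(CR(x)^2)\,h^{-d}\int_Se\,dy\le\exp(C'R(x)^2)\,\bar e(x).$$

So, for a suitable $M=M(\delta)$,

$$g\le(1+o_\delta(1))\,e+w\bar e\quad\text{on }U_4.\tag{4.10}$$

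By Lemma 4.4(b), $w\le h^{-o(1)}$. Hence

$$\int_{U_4}g\,d\mu\le h^{-o(1)}\mathcal E_{\mathbf x}(f).\tag{4.11}$$

*Step 2: smoothing at scale $h$.* Multiply the standard Gaussian density $\varphi$ on $\mathbb R^d$ by a smooth radial cutoff. This gives a radial function $0\le\eta\le\varphi$, supported in $\{|z|\le T\}$, with

$$\int\eta=1+o_\delta(1),\qquad\int(\partial_1\eta)^2/\varphi=1+o_\delta(1).$$

Identifying $\eta$ with its radial profile, put $\eta_h(x,y)=h^{-d}\eta(|x-y|/h)$ and

$$\Theta(x)=\int\eta_h(x,y)\,dy,\qquad v(x)=\frac1{\Theta(x)}\int\eta_h(x,y)F(y)\,dy.$$

Rescaling in tangent coordinates shows that $\Theta\to\int\eta$ and $h\nabla\Theta\to0$ uniformly. Moreover,

$$\nabla v(x)=\frac1\Theta\int\Big(\nabla_x\eta_h-\eta_h\frac{\nabla\Theta}\Theta\Big)\big(F(y)-F(x)\big)\,dy.$$

Apply the Cauchy–Schwarz inequality with weight $\varphi_h$ to each directional derivative, and Jensen's inequality to $v-F$. For large $n$ this gives

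$$|\nabla v|^2\le(1+o_\delta(1))\,g,\qquad(v-F)^2\le Ch^2g\quad\text{on }U_4.\tag{4.12}$$

*Step 3: averaging at scale $r$.* Let $\mathcal Av(x)$ be the average of $v(\exp_xz)$ over tangent vectors with $|z|\le r$, and set $u=\mathcal Av$. On $\mathbb R^d$ this is the average over a ball. In general,

$$|\nabla u|\le(1+Cr^2)\,\mathcal A|\nabla v|.$$

To see this, move $x$ at unit speed and transport $z$ in parallel. By the Jacobi equation, $\exp_xz$ then moves at speed $1+O(r^2)$.

Now (4.10), (4.12) and the Cauchy–Schwarz inequality yield

$$|\nabla u|\le(1+o_\delta(1))(\mathcal Ae)^{1/2}+C(\mathcal Aw)^{1/2}(\mathcal A\bar e)^{1/2}.$$

Lemma 4.4(c) gives $\sup_U\mathcal Aw=o(1)$. For any $\phi\ge0$, Fubini's theorem and (4.1) give $\int_U\mathcal A\phi\,d\mu\le(1+o(1))\int_{U_1}\phi\,d\mu$. Thus (4.7) follows from (4.9) once $\delta$ is small enough.

*Step 4: oscillation on blocks.* For a block $Q\subset U$, let $Q^+$ be the ball of radius $3r$ about its centre, and let $b_Q$ be the mean of $v$ on $Q^+$. These balls have bounded overlap. The Poincaré inequality, (4.11) and (4.12) imply

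$$\sum_Q\Big(\int_{Q^+}(F-b_Q)^2d\mu+\int_Q(u-b_Q)^2d\mu\Big)\le r^2h^{-o(1)}\mathcal E_{\mathbf x}(f).\tag{4.13}$$

For each $x_i\in U$ choose a good cell $S_i$ meeting $B(x_i,R_*h)$. It contains at least $c\nu p(x_i)$ sample points, and $K(x_i,\cdot)\ge h^{o(1)}$ on it. Therefore

$$\frac1n\sum_{x_i\in U}p(x_i)\big(f(x_i)-F_{S_i}\big)^2\le h^{2-o(1)}\mathcal E_{\mathbf x}(f).$$

By Lemma 4.4(a), a given cell $S$ is chosen by at most $h^{-o(1)}n\rho(S)$ points. Combining these facts with (4.13) gives

$$\sum_Q\int_Q(f-b_Q)^2p\,d\rho_n\le r^2h^{-o(1)}\mathcal E_{\mathbf x}(f).$$

By Jensen's inequality and Lemma 4.4(d), we may replace $b_Q$ by $\bar f$ here and in the second term of (4.13). Finally, $p_{\mathbf x}\le C\ell p$ on $U$ and $r^2=h^{3/2}$. This proves (4.8). □

### 4.4. Proof of Theorem 4.1

Take $t$ from (4.2). On a block $Q\subset U$, the Cauchy–Schwarz inequality gives

$$\bar f^{\,2}\rho_n(Q)^2\le\mu_{\mathbf x}(Q)\int_Q\frac{f^2}{p_{\mathbf x}}\,d\rho_n.$$

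By Lemma 4.4(d) and (4.1), $\rho_n(Q)^2/\mu_{\mathbf x}(Q)$ is $1+o(1)$ times the volume of $Q$. Lemma 4.2 therefore implies

$$\int\bar f^{\,2}dx\le(1+o(1))\,\mathcal N(f).\tag{4.14}$$

Let $\chi=\chi_0(p/t)$, where $\chi_0$ is smooth and nondecreasing, vanishes on $[0,1]$ and equals $1$ on $[2,\infty)$. Define $Jf=\chi u$, with $u$ given by Proposition 4.5 for $\varepsilon/2$.

In case (i), $\chi=1$. In case (ii), both $1-\chi$ and $\nabla\chi$ are supported in $\{p\le2t\}$, and $|\nabla\chi|\le C\ell^\beta$ by (3.1). Then (4.8), (4.14) and $t^2=\tau_n\ell^{-1-\beta}$ give

$$\|u\nabla\chi\|_\mu^2\le C\ell^{2\beta}\big(h^{5/4}\mathcal E_{\mathbf x}(f)+t^2\mathcal N(f)\big)=o(1)\,\mathcal E_{\mathbf x,\gamma}(f).$$

In both cases $p\ge t$ on the support of $\chi$, so

$$\sqrt{\tau_n}\,\|\chi u\|_{dx}\le\sqrt{\tau_n}\,\|\bar f\|_{dx}+\frac{\sqrt{\tau_n}}t\,h^{5/8}\mathcal E_{\mathbf x}(f)^{1/2}\le\big(\tau_n\mathcal N(f)\big)^{1/2}+o(1)\,\mathcal E_{\mathbf x,\gamma}(f)^{1/2}.$$

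Since $\mathcal E_\tau\le(1+o(1))\mathcal E_{\tau_n}$, these bounds and (4.7) prove (4.3).

The same estimates and Lemma 4.3 show, for either choice of $\sigma$, that

$$\|Jf-\bar f\|_\mu+\|f-\bar f\|_\sigma=o(1)\,\mathcal E_{\mathbf x,\gamma}(f)^{1/2}.$$

On each block in $U$, let $\bar\psi$ be the value of $\psi$ at the centre, and put $\bar\psi=0$ elsewhere. Since $r\to0$ and $\mu(U^c)+\mu_{\mathbf x}(U^c)=o(1)$,

$$\|\psi-\bar\psi\|_\mu+\|\psi-\bar\psi\|_\sigma=o(1)\|\psi\|_{C^1}.$$

Lemma 4.4(d) gives $\|\bar f-\bar\psi\|_\sigma=(1+o(1))\|\bar f-\bar\psi\|_\mu$. The triangle inequality now proves (4.4). □

## 5. Proofs of the main theorems

Limits of random quantities in this section are in probability. We first construct test functions.

**Lemma 5.1.** *If $\nu\to\nu_\infty\in(0,\infty]$, then $\int g\,d\mu_{\mathbf x}\to\int g\,(p^2+p/\nu_\infty)\,dx$ for every bounded continuous $g$. If $\nu\to\infty$ and $\psi\in C_c^\infty(X)$, then $\psi_h=\int\varphi_h(\cdot,y)\psi(y)\,dy$ belongs to $\mathcal H_K$, and*

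$$\mathcal N(\psi_h)\to\int\psi^2dx,\qquad\mathcal E_{\mathbf x}(\psi_h)\to\mathcal E_0(\psi),\qquad\|\psi_h-\psi\|_{\mu_{\mathbf x}}\to0.$$

**Proof.** The reproducing property gives $\mathcal N(\psi_h)=\int\psi\psi_h\,dx$. Taylor expansion in normal coordinates gives $\psi_h\to\psi$ in $C^1(X)$. The expectations of $\int g\,d\mu_{\mathbf x}$ and $\mathcal E_{\mathbf x}(\psi_h)$ therefore have the stated limits, with $p/\nu_\infty$ coming from the terms $i=j$.

Apart from these diagonal terms, both quantities are U-statistics. Their kernels are bounded by $C/c_h$ and have bounded conditional absolute means. Their variances are thus $O(1/n+1/(n\nu))$. □

Let $\nu\to\infty$, and fix $\zeta\in C_c^\infty(X)$ with $\int\zeta\,d\mu=1$. For $\psi\in\mathcal C$, the function

$$\psi_h-\frac{\int\psi_h\,d\mu_{\mathbf x}}{\int\zeta_h\,d\mu_{\mathbf x}}\,\zeta_h\tag{5.1}$$

has $\mu_{\mathbf x}$-mean zero and the same limits as $\psi_h$. By polarization, these limits are uniform on the unit sphere of each finite-dimensional subspace of $\mathcal C$.

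**Proof of Theorem 3.3.** *Eigenvalues.* The functions (5.1) and the min–max principle give $\lambda_{\mathbf x,j}\le\lambda_j(\tau)+o(1)$.

For the reverse inequality, fix $k$ and apply Theorem 4.1 with $\varepsilon\to0$ sufficiently slowly. Taking $\psi=0$ and $\psi=\pm1$ in (4.4), and polarizing, shows that the functions $Jf_{\mathbf x,j}$, $j\le k$, are asymptotically orthonormal in $L^2(\mu)$ and have integrals tending to zero. Put

$$u_j=Jf_{\mathbf x,j}-\Big(\int Jf_{\mathbf x,j}\,d\mu\Big)\zeta.$$

These functions lie in the form domain of $H_\tau$. By (4.3),

$$\mathcal E_\tau\Big(\sum_j\alpha_ju_j\Big)\le\sum_j\big(\lambda_{\mathbf x,j}+o(1)\big)\alpha_j^2\qquad\text{for all }\alpha\in\mathbb R^k.$$

Hence $\lambda_k(\tau)\le\lambda_{\mathbf x,k}+o(1)$, which proves (a).

*Eigenfunctions.* Suppose $\lambda_k(\tau)<\lambda_{k+1}(\tau)$, and let $\Pi$ be the projection onto the span of $f_1^*,\dots,f_k^*$. Orthonormalizing the $u_j$ changes them by $o(1)$ in the form norm. The spectral theorem then gives

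$$\big(\lambda_{k+1}(\tau)-\lambda_k(\tau)\big)\sum_{j\le k}\|u_j-\Pi u_j\|_\mu^2\le\sum_{j\le k}\big(\mathcal E_\tau(u_j)-\lambda_j(\tau)\big)=o(1).\tag{5.2}$$

Thus $\|Jf_{\mathbf x,j}-(O_nf^*)_j\|_\mu\to0$ for suitable orthogonal matrices $O_n$.

Given $\varepsilon>0$, choose $\psi=(\psi_1,\dots,\psi_k)^T$ with entries in $C_c^\infty(X)$ and $\sum_j\|\psi_j-f_j^*\|_\mu^2\le\varepsilon^2$. For compact $A$, (4.4) with $\sigma=p1_U\rho_n$ yields

$$\int_A\big|f_{\mathbf x,j}-(O_n\psi)_j\big|^2d\rho_n\le C_A\varepsilon^2+o(1).\tag{5.3}$$

The law of large numbers gives a bound of the same form for $\int_A|\psi-f^*|^2d\rho_n$. This proves (b).

*New points.* Let $\gamma\ge h^2/n^2$. Then $\mathcal N(f_{\mathbf x,j})\le\lambda_{\mathbf x,j}/\tau_n\le C\nu^2$ w.h.p.

For $h$-separated points $y_i$ and a multi-index $\alpha$, the Gram matrix of the functionals $f\mapsto h^{|\alpha|}\partial^\alpha f(y_i)$ on $\mathcal H_K$ has bounded absolute row sums, by Gaussian decay. Hence $\sum_i|\partial^\alpha f(y_i)|^2\le Ch^{-2|\alpha|}\|f\|_K^2$. With $q=d+1$, it follows that

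$$\int_A\|f\|_{C^q(B(x,h))}^2\,dx\le Ch^{-2q}\mathcal N(f).\tag{5.4}$$

Fix a large $M$ and put $s=Mn^{-1/d}=o(h)$. Call $x\in A$ *covered* if the sample points in $B(x,s)$ form a $c_0s$-net of this ball. For a small constant $c_0$, every covered $x$ and every smooth $g$ satisfy

$$|g(x)|\le C\max_{x_i\in B(x,s)}|g(x_i)|+Cs^q\|g\|_{C^q(B(x,s))}.$$

This is the usual sampling inequality [18]. Indeed, by Markov's polynomial inequality, the Taylor polynomial of $g$ of degree $q-1$ in a chart is bounded on the ball by twice its maximum on the net.

Apply this to $g=f_{\mathbf x,j}-(O_n\psi)_j$, square, and integrate over the set $A'$ of covered points. By (5.4), and by (5.3) for a neighbourhood of $A$,

$$\int_{A'}g^2dx\le CM^d\varepsilon^2+CM^{2q}\nu^{2-2q/d}+o(1)=CM^d\varepsilon^2+o(1).$$

The expected volume of $A\setminus A'$ is at most $C\exp(-cM^d)$. Choose $A$ with $\rho(A)$ close to one, then $M$ large, and then $\varepsilon$ small. This proves (3.2). □

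**Proof of Theorem 3.4.** Sufficiency is contained in Theorem 3.3.

Suppose the algorithm is consistent. Since $H_0$ has discrete spectrum, (b) applies for some $k$. Then $g_n=(O_nf^*)_1$ is a unit vector in a fixed finite-dimensional space of continuous functions, and $\|f_{\mathbf x,1}-g_n\|_{\rho_n}\to0$. As $p_{\mathbf x}(x_i)\ge1/\nu$,

$$\|f_{\mathbf x,1}\|_{\rho_n}^2\le\nu.\tag{5.5}$$

Hence $\liminf\nu>0$.

Suppose $\nu\to\nu_\infty<\infty$ along a subsequence. Then $\mathbb E\,p_{\mathbf x}(x_1)^2$ is bounded, so $\int(f_{\mathbf x,1}-g_n)g_n\,d\mu_{\mathbf x}\to0$ by the Cauchy–Schwarz inequality. Lemma 5.1 gives

$$1=\|f_{\mathbf x,1}\|_{\mu_{\mathbf x}}^2\ge\|g_n\|_{\mu_{\mathbf x}}^2-o(1)\ge1+\frac1{\nu_\infty p_0}-o(1),$$

a contradiction. Thus $\nu\to\infty$.

Finally, suppose $\tau_n\ge\tau>0$ along a subsequence. Since $\lambda_{\mathbf x,1}$ is nondecreasing in $\gamma$, Theorem 3.3 gives $\lambda_{\mathbf x,1}\ge\lambda_1(\tau)-o(1)$. By Proposition 3.1, this contradicts consistency. □

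**Proof of Theorem 3.5.** Part (i) is contained in Theorem 3.3, and the last assertion follows from (i) and (ii).

To prove (ii), let $\rho=N(0,\sigma^2I)$. Then $\mu$ is $(4\pi\sigma^2)^{-d/2}$ times $N(0,\sigma^2I/2)$. Hence

$$\lambda_1(0)=\dots=\lambda_d(0)=2\sigma^{-2}<\lambda_{d+1}(0),$$

and the unit eigenfunctions for this eigenvalue are linear functions with slope $c_d\sigma^{d/2-1}$.

Apply (b) with $A=B(0,\sigma)$. W.h.p. $\int|f_{\mathbf x,1}|\,d\rho_n\ge c\sigma^{d/2}$, where constants in this paragraph depend only on $d$. By (5.5), $\nu\ge c^2\sigma^d$ for large $n$. Therefore $\mathbb E\mu_{\mathbf x}(X)\le p_0+1/\nu\le C\sigma^{-d}$. The Cauchy–Schwarz inequality and Lemma 4.2 give, w.h.p.,

$$c^2\sigma^d\tau_n\le\mu_{\mathbf x}(X)\,\tau_n\mathcal N(f_{\mathbf x,1})\le\mu_{\mathbf x}(X)\,\lambda_{\mathbf x,1}.$$

So $\limsup\tau_n\le C\sigma^{-2d-2}$. Letting $\sigma\to\infty$ proves $\gamma=o(h^{2d+2})$.

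For the other condition, choose $s_n$ with $n\rho\{|x|\ge s_n\}=\log n$. W.h.p. at least two sample points lie in this set. Since $d\ge2$, the Gaussian tail estimate gives $np(y)\le C\log n$ for $|y|\ge s_n-r$. The expected number of pairs $i\ne j$ with $|x_i|\ge s_n$ and $|x_i-x_j|\le r$ is thus $O(r^d\log^2n)=o(1)$.

Hence w.h.p. two sample points, say $x_1$ and $x_2$, are each at distance more than $r$ from all other sample points. Their off-diagonal kernel values are smaller than every power of $h$, while $n\le h^{-1/a}$. For some $\alpha=1+o(1)$, the function $f=K_{x_1}-\alpha K_{x_2}$ therefore satisfies

$$\hat f^TD\mathbf 1=0,\qquad\hat f^TD\hat f=2+o(1),\qquad\|f\|_K^2=2+o(1),\qquad\hat f^TL_n\hat f=o(h^2).$$

Consequently

$$\lambda_{\mathbf x,1}\le(2+o(1))\,\gamma n^2/h^2+o(1).$$

Consistency forces $\liminf\gamma n^2/h^2\ge\sigma^{-2}$. Let $\sigma\to0$. □

**Proof of Theorem 3.6.** (i) Apply (5.1) to a $j$-dimensional subspace of $\mathcal C$ supported in $\{p>p_0-\varepsilon\}$, and let $\varepsilon\to0$. This gives $\lambda_{\mathbf x,j}/\tau_n\le p_0^{-2}+o(1)$. Bernstein's inequality and the uniform continuity of $p$ give $\max_i|p_{\mathbf x}(x_i)-p(x_i)|\to0$. By Lemma 4.2,

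$$\lambda_{\mathbf x,j}/\tau_n\ge\int f_{\mathbf x,j}^2\,(p+o(1))^{-2}\,d\mu_{\mathbf x}.$$

Since $\|f_{\mathbf x,j}\|_{\mu_{\mathbf x}}=1$, both assertions follow.

(ii) Write $y=(x-x_0)/\omega$. We have $\omega\to0$ and $\omega^2\ge ch$, so $r=o(\omega)$. Bernstein's inequality now gives

$$\max_i|p_{\mathbf x}(x_i)-p(x_i)|=O\big(h^2+\sqrt{\log n/\nu}\big)=o(\omega^2)\quad\text{w.h.p.}\tag{5.6}$$

Define

$$\mathcal G_{\mathbf x}(f)=\omega^{-2}\big(\tau_n^{-1}\mathcal E_{\mathbf x,\gamma}(f)-p_0^{-2}\|f\|_{\mu_{\mathbf x}}^2\big),\qquad\mathcal G(\psi)=\int\big(|\nabla\psi|^2+V\psi^2\big)\,dy.$$

The target functions diagonalize $\mathcal G_{\mathbf x}$, with values $E_{\mathbf x,j}=\omega^{-2}(\lambda_{\mathbf x,j}/\tau_n-p_0^{-2})$.

*Upper bound.* For $\psi\in C_c^\infty(\mathbb R^d)$ let $f=(\psi^\omega)_h$. Plancherel's identity and Taylor expansion at $x_0$ give

$$\mathcal N(f)-\int f^2dx=\frac{h^2}{2p_0^2\omega^2}\Big(\int|\nabla\psi|^2+o(1)\Big),\qquad\int f^2\Big(1-\frac{p^2}{p_0^2}\Big)dx=\omega^2\Big(\int V\psi^2+o(1)\Big).$$

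The variance of $\int f^2p\,d\rho_n$ is $O(1/(n\omega^d))=o(\omega^4)$. With (5.6), this gives $\|f\|_{\mu_{\mathbf x}}^2=\|f\|_\mu^2+o(\omega^2)$. The calculation in Lemma 5.1, now with variances $O(1/(n\omega^d))$, gives

$$\omega^2\mathcal E_{\mathbf x}(f)\to\int|\nabla\psi|^2,\qquad\omega^{-d/2}\int f\,d\mu_{\mathbf x}\to p_0\int\psi.$$

By the definition of $\omega$, we obtain $\mathcal G_{\mathbf x}(f)\to\mathcal G(\psi)$ and $\|f\|_{\mu_{\mathbf x}}^2\to\int\psi^2$. If $\int\psi=0$, the mean of $f$ can be corrected as in (5.1), using $(\zeta^\omega)_h$ with $\int\zeta\,dy=1$.

Test functions with $\int\psi=0$ are dense in the form domain of $\mathcal G$, because the functional $\psi\mapsto\int\psi$ is unbounded in the form norm. To check this, cut off $(1+|y|^2)^{-1}$ smoothly at radius $M$. Its integral $I_M$ tends to infinity since $d\ge2$, while its squared form norm is $O(I_M)$. The min–max principle now gives $E_{\mathbf x,j}\le E_j+o(1)$.

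*Lower bound.* Let $f$ be a unit vector in the span of $f_{\mathbf x,1},\dots,f_{\mathbf x,j}$. Put

$$\alpha=\frac1{\tau_n\omega^4}\in[0,1],\qquad\tilde f=\Big(\alpha+(1-\alpha)\frac{p_0}{p_{\mathbf x}}\Big)f.$$

Lemma 4.2 and the convexity of $\mathcal E_{\mathbf x}$ give

$$\mathcal G_{\mathbf x}(f)\ge\omega^2\mathcal E_{\mathbf x}(\tilde f)+\omega^{-2}\int f^2\big(p_{\mathbf x}^{-2}-p_0^{-2}\big)\,d\mu_{\mathbf x}.$$

The maximum of $p$ is unique and nondegenerate. So (5.6) shows that, for every fixed $M'$,

$$\mathcal G_{\mathbf x}(f)\ge\omega^2\mathcal E_{\mathbf x}(\tilde f)+\int f^2\min\{V(y),M'\}\,d\mu_{\mathbf x}-o(1).\tag{5.7}$$

The left side is bounded w.h.p. Thus $\mathcal E_{\mathbf x}(\tilde f)\le C\omega^{-2}$, and $\int_{\{|y|>M\}}f^2d\mu_{\mathbf x}\le CM^{-2}$ for each fixed $M$.

Apply Proposition 4.5 to $\tilde f$ with $t=p_0/2$, and let $u$ be the resulting function. The right side of (4.8) is $O(h^{1/4})$. Take a smooth cutoff $0\le\xi\le1$ equal to $1$ for $|y|\le M$ and to $0$ for $|y|\ge2M$, with $|\nabla\xi|\le2/M$. Define

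$$\Psi(y)=p_0\omega^{d/2}\xi(y)\,u(x_0+\omega y).$$

This function depends linearly on $f$. On $\{|y|\le3M\}$ we have $\tilde f=(1+o(1))f$, and both $\xi$ and $V$ vary by $o(1)$ on each block. Hence (4.7), (4.8), Lemma 4.4(d) and (5.7) imply

$$\int\Psi^2dy=1+O(M^{-2})+o(1),\qquad\mathcal G(\Psi)\le\mathcal G_{\mathbf x}(f)+O(M^{-1}+\varepsilon)+o(1).$$

Letting $M\to\infty$ and $\varepsilon\to0$ after $n\to\infty$ gives $E_j\le E_{\mathbf x,j}+o(1)$.

Finally take $f=f_{\mathbf x,1}$. Since $E_1<E_2$, the argument of (5.2) shows that $\Psi$ approaches $\pm\psi_0$ in $L^2(dy)$ in the same order of limits. By (4.8) and Lemma 4.4(d), $\xi f$ then approaches $\pm(\xi\psi_0)^\omega$ in $L^2(\mu_{\mathbf x})$. The parts of $f$ and $\psi_0^\omega$ with $|y|>M$ have norms that vanish as $M\to\infty$. This proves the last assertion. □

For $d\ge2$, these results determine the consistency region exactly on closed manifolds, and exactly for power-law parameters on $\mathbb R^d$. For general sequences on $\mathbb R^d$, the sufficient and the necessary lower bounds on $\gamma$ differ by at most a factor $\log^2n$, and we have not determined the exact logarithmic correction. We have also not treated $d=1$, where the estimate for the holes in Lemma 4.4 fails, or domains with boundary, or learning rates.
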